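# Discrete potential mean field games: displacement convexity and pricing of hard constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the concentration of the population in discrete time and finite state mean field games with a linear running cost and a congestion potential. On boxes of $\mathbb Z^d$ and on finite groups, we prove that the entropy of the equilibrium distribution is convex in time and that all its $\ell^q$ norms are log-convex. The congestion potential may be any strictly convex and symmetric function, hard constraints included. The displacement cost need not be convex, and the inequalities contain no discretization error. We characterize the costs having this property and show that our class of functionals is optimal. As a consequence, a uniform density cap imposed during a time window needs to be priced only at the first and last dates of the window.

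## 1 Introduction

Mean field games (MFGs), due to J.-M. Lasry and P.-L. Lions [10] and to M. Huang, R. Malhamé and P. Caines [9], describe equilibria among many small agents. Fully discrete models go back to [6]. J. F. Bonnans, P. Lavigne and L. Pfeiffer [2] developed a duality theory and numerical methods for those having a potential structure and hard constraints.

In the first experiment of [2, Section 7.1], the density is capped in a region during a time window. The authors observe that the congestion variable is exceptionally high at two dates only, when the window opens and when it closes. This suggests a question. *If a discrete equilibrium respects a cap at two dates, does it respect the cap in between without any incentive? More generally, is its concentration a convex function of time?*

**Framework.** We use the model of [2] with a linear running cost, as in its experiments, and without price interaction. An agent pays $\beta(x,y)$ to move from $x$ to $y$. The congestion derives from a convex potential $F$, which may take the value $+\infty$.

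Three lines of work are related to our question.

*Continuous state spaces.* D. Gomes and T. Seneci [7] extended McCann's displacement convexity [13] to smooth solutions of first-order MFGs, and obtained the log-convexity of the $L^q$ norms. See [16] for convex domains, [11] for discrete time with a quadratic cost, [5] for a particle system on the line, and [4] for the pricing of density constraints. The convexity proofs differentiate along a flow or move the agents infinitesimally. Neither operation is available on a finite set.

*Discrete state spaces.* Convexity of the entropy is known along several interpolations on lattices and graphs [8, 18, 19]. They are built for that purpose and involve no interaction. In additive combinatorics, the key step of Plünnecke's inequality states that a commutative layered graph has a minimum separating set contained in its first and last layers [15, Lemma 3.3]. This is an ancestor, without costs or congestion, of our result on caps. A related entropy inequality was recently proved by C. Nair, A. Namayandeh and Z. Zhu [14].

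*Branching spaces.* T. Rajala [17] deduced density bounds along suitable geodesics from the convexity of the entropy. He asked whether the convexity of the whole class of functionals of [12] also follows when geodesics may branch [17, Question 1.5]. We meet the same difficulty, since discrete trajectories constantly merge and split.

**Contributions.** Our main result is Theorem 5.3. Suppose that the entropy is convex along *some* optimal two-step transport between any two distributions that can be joined. Then *every* equilibrium, for *every* strictly convex and symmetric potential, satisfies
$$\|m(t)\|_q^2\le \|m(t-1)\|_q\,\|m(t+1)\|_q,\qquad 1\le q\le\infty,$$
and all functionals of the dimension-free McCann class are convex along it. Without strict convexity, this holds for at least one solution of the potential problem. The hypothesis is necessary. It holds for every translation-invariant cost on a finite abelian group, and for the cost used in [2].

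To our knowledge, this is the first version of the Gomes–Seneci theorem that is discrete in both time and space. For $F=0$, it gives a finite, zero-curvature counterpart of the implication asked about in [17]. We make no claim about metric measure spaces.

The new tool is an inequality on the superlevel sets of the congestion variable (Theorem 4.1). We obtain it by integrating the optimality conditions of a one-parameter family of partial transport problems, in the sense of [3]. The two-stage selection used there is inspired by the maximum-weight, minimum-cardinality matchings of [1].

Corollary 5.4 answers the question on caps that are uniform in space. The cap in [2, Section 7.1] also depends on the state, so that experiment is not itself covered.

**Organization of the article.** Section 2 presents the game. Section 3 introduces the hypothesis on the cost and verifies it on groups and boxes. Section 4 proves the level set inequality, and Section 5 derives the main results. Section 6 contains an improvement in dimension one and shows that the hypotheses are needed.

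## 2 Discrete mean field games

### 2.1 Notation

**Sets.** We fix an integer $T\ge2$ and a finite set $S$, and write $\mathcal T=\{0,\dots,T-1\}$ and $\bar{\mathcal T}=\{0,\dots,T\}$. The real functions on $S$ form the space $\mathbb R(S)$, and the probability vectors the set $\Delta(S)$. The norms $\|\cdot\|_q$ refer to the counting measure. The function $\chi_K$ equals $0$ on $K$ and $+\infty$ elsewhere. A function on $\mathbb R(S)$ is *symmetric* if it is invariant under all permutations of $S$.

**Functionals.** Let $\mathcal{DC}$ be the set of functions $U\colon\mathbb R_+\to\mathbb R$ such that
$$U(0)=0,\qquad U(r)=r\,\psi(\ln r)\quad (r>0),$$
with $\psi\colon\mathbb R\to\mathbb R$ convex and nondecreasing. This is the class $\mathcal{DC}_\infty$ of [12]. Its elements are continuous, and it contains $r\ln r$ and $r^q$ for $q\ge1$. With $\psi'$ the right derivative, the function $p_U(r)=r\psi'(\ln r)$ is nonnegative and nondecreasing. For $\mu\ge0$ we set
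$$\mathcal E_U(\mu)=\sum_{x\in S}U(\mu(x)),\qquad \operatorname{Ent}(\mu)=\sum_{x\in S}\mu(x)\ln\mu(x).$$

### 2.2 Coupled system

**Data and assumption.** The data are $m_0\in\Delta(S)$, a cost $\beta\colon S^2\to\mathbb R\cup\{+\infty\}$ and a potential $F\colon\bar{\mathcal T}\times\mathbb R(S)\to\mathbb R\cup\{+\infty\}$. The next assumption holds throughout.

**Assumption 2.1** (Convexity). *Each $F(s,\cdot)$ is proper, convex and lower semicontinuous. For each $x$ there is $y$ with $\beta(x,y)<+\infty$.*

**Coupled system.** An equilibrium is a quadruplet $(m,\pi,u,\gamma)$ such that, for all $(t,s,x)\in\mathcal T\times\bar{\mathcal T}\times S$,
$$
\begin{cases}
\text{(i)} & u(t,x)=\gamma(t,x)+\min_{y}\big(\beta(x,y)+u(t+1,y)\big),\quad u(T)=\gamma(T),\\
\text{(ii)} & \pi(t,x,\cdot)\in\Delta(S)\text{ is supported by the minimizers in (i)},\\
\text{(iii)} & m(t+1,x)=\sum_y m(t,y)\pi(t,y,x),\quad m(0)=m_0,\\
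\text{(iv)} & \gamma(s)\in\partial F(s,m(s)).
\end{cases}\tag{MFG}
$$
This is the system of [2] with $\phi=0$ and $\ell(t,x,\rho)=\sum_y\rho(y)\beta(x,y)$ on $\Delta(S)$, where $0\cdot\infty=0$. A local potential $F(s,\mu)=\sum_x f_s(\mu(x))$ is symmetric.

### 2.3 Potential problem

A *flow* is a pair $(m,w)$ where $w\ge0$, $w(t,x,y)=0$ whenever $\beta(x,y)=+\infty$, and
$$m(0)=m_0,\qquad \sum_y w(t,x,y)=m(t,x),\qquad \sum_x w(t,x,y)=m(t+1,y).$$
Flows form a compact polyhedron. The potential problem is
$$\min_{(m,w)\text{ flow}}\ \mathcal J(m,w):=\sum_{t,x,y}\beta(x,y)w(t,x,y)+\sum_{s\in\bar{\mathcal T}}F(s,m(s)).\tag{P}$$
We call it feasible if its value is finite, and only then do we speak of solutions. We need the following variant of [2, Section 5], which requires no qualification condition.

**Lemma 2.2.**

1. *If $(m,\pi,u,\gamma)$ solves (MFG), then $(m,m\pi)$ solves (P).*
2. *Suppose that $F(s,\cdot)=F_0(s,\cdot)+\chi_{K(s)}$ for all $s$, with $F_0(s,\cdot)$ finite, convex and differentiable and $K(s)$ a polyhedron. Then every solution to (P) arises in this way.*

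*Proof.* Given $\gamma$, define $u$ by (i). Every flow satisfies
$$\langle\beta,w\rangle+\langle\gamma,m\rangle-\langle u(0),m_0\rangle=\sum_{t,x,y}w(t,x,y)\big[\gamma(t,x)+\beta(x,y)+u(t+1,y)-u(t,x)\big].$$
The brackets are nonnegative. Hence a flow minimizes $\langle\beta,w\rangle+\langle\gamma,m\rangle$ if and only if $w=m\pi$ with $\pi$ as in (ii). Point 1 follows from the subgradient inequality.

In point 2 all constraints are affine. The Karush–Kuhn–Tucker theorem then gives $\gamma$, with $\gamma(s)-\nabla F_0(s,m(s))$ normal to $K(s)$ at $m(s)$, for which the given solution minimizes this linear criterion. ∎

## 3 Midpoint condition

### 3.1 Plans

A triple $(x,y,z)\in S^3$ is *admissible* if $\beta(x,y)+\beta(y,z)<+\infty$. A *plan* is a nonnegative measure $\sigma$, of any mass, on admissible triples. We denote its marginals in $x$, $y$, $z$ by $\sigma_-$, $\sigma_0$, $\sigma_+$, and its cost by
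$$C(\sigma)=\sum_{x,y,z}\sigma(x,y,z)\big(\beta(x,y)+\beta(y,z)\big).$$

**Assumption 3.1** (Midpoint). *For every plan $\sigma$ there is a plan $\sigma'$ such that*
$$\sigma'_\pm=\sigma_\pm,\qquad C(\sigma')\le C(\sigma),\qquad 2\operatorname{Ent}(\sigma'_0)\le\operatorname{Ent}(\sigma_-)+\operatorname{Ent}(\sigma_+).$$

The assumption involves only $\beta$. By scaling, it suffices to check it for plans of mass one.

### 3.2 Groups and boxes

**Proposition 3.2.** *Assumption 3.1 holds in the following cases, where $c$ takes values in $\mathbb R\cup\{+\infty\}$.*

(a) *$S$ is a finite group and $\beta(x,y)=c(x^{-1}y)$, with $c$ constant on conjugacy classes. In particular, $c$ is arbitrary if $S$ is abelian.*

(b) *$S=\prod_{i=1}^d\{0,\dots,n_i-1\}$ and $\beta(x,y)=c(|y_1-x_1|,\dots,|y_d-x_d|)$, with $c$ nondecreasing in each variable on $\mathbb N^d$.*

The cost in [2, Section 7] belongs to case (b). For abelian groups, (a) follows from [14, Theorem 2.1] by averaging the two orders of summation. The entropy maximization below is the argument of that article.

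*Proof.* *Step 1: groups.* Let $\sigma$ have mass one and let $H$ denote the Shannon entropy. On the compact convex set of plans with end marginals $\sigma_\pm$ and cost at most $C(\sigma)$, $H$ has a unique maximizer $\sigma'$. Let $(X,Y,Z)$ have law $\sigma'$.

Making $X$ and $Z$ conditionally independent given $Y$ preserves the marginals and the cost, and does not decrease $H$. By uniqueness, they are already conditionally independent.

Set $Y'=XY^{-1}Z$. Then $X^{-1}Y'=Y^{-1}Z$, and $Y'^{-1}Z$ is conjugate to $X^{-1}Y$. The bijection $(x,y,z)\mapsto(x,xy^{-1}z,z)$ therefore preserves the cost, the end marginals and $H$. So $(X,Y',Z)$ also has law $\sigma'$, and
$$H(Y|X)=H(Y'|X)\ge H(Y'|X,Y)=H(Z|X,Y)=H(Z|Y).$$
Likewise $H(Y|Z)\ge H(X|Y)$. Consequently
$$2H(Y)-H(X)-H(Z)=H(Y|X)-H(X|Y)+H(Y|Z)-H(Z|Y)\ge0.$$

*Step 2: boxes.* Let $\tilde S=\prod_i\mathbb Z/2n_i\mathbb Z$, with the cost obtained by applying $c$ to the cyclic distances. There are $2^d$ embeddings of $S$ in $\tilde S$ acting on each coordinate by $k\mapsto k$ or by $k\mapsto 2n_i-1-k$. They preserve the cost and have disjoint images. The average $\tilde\sigma$ of the $2^d$ images of $\sigma$ thus has cost $C(\sigma)$, and $\operatorname{Ent}(\tilde\sigma_\pm)=\operatorname{Ent}(\sigma_\pm)-d\ln2$.

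Apply Step 1 to $\tilde\sigma$ and fold the result back to $S$ by $k\mapsto\min(k,2n_i-1-k)$. Folding restores the marginals $\sigma_\pm$. It increases no coordinate distance, so it does not increase the cost. It is $2^d$-to-one, so it increases $\operatorname{Ent}$ by at most $d\ln 2$. The folded plan has the required properties. ∎

## 4 A level set inequality

Fix $a,b\in\mathbb R(S)$ and $\kappa\in\mathbb R$, and define
$$\hat a(y)=\max_x\big(a(x)-\beta(x,y)\big),\qquad \hat b(y)=\max_z\big(b(z)-\beta(y,z)\big),\qquad L=\{\hat a+\hat b>\kappa\}.$$
For $y\in L$, let $N_-(y)$ and $N_+(y)$ be the sets of maximizers in $\hat a(y)$ and $\hat b(y)$. Consider two kernels $k_\pm\colon L\times S\to\mathbb R_+$ such that, for all $y\in L$ and $x\in S$,
$$\operatorname{supp}k_\pm(y,\cdot)\subseteq N_\pm(y),\qquad \sum_{y'\in L}k_\pm(y',x)\le1,\qquad j_\pm(y):=\sum_{x'\in S}k_\pm(y,x')>0.\tag{4.1}$$

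**Heuristic interpretation.** The set $L$ will be a superlevel set of $\gamma(t)$. The number $j_\pm(y)$ is the volume occupied at time $t\pm1$ by the agents located at $y$ at time $t$, and plays the role of a Jacobian. The next theorem says that, in geometric mean, $L$ cannot expand in both directions of time.

**Theorem 4.1.** *Let Assumption 3.1 hold. Then all kernels satisfying (4.1) obey*
$$\sum_{y\in L}\ln\big(j_-(y)j_+(y)\big)\le0.$$

*Proof.* *Step 1: an auxiliary problem.* Define the gain of an admissible triple by
$$g(x,y,z)=a(x)+b(z)-\beta(x,y)-\beta(y,z)-\kappa.$$
Fix $\theta>0$ and maximize $\langle g,\sigma\rangle$ over the compact set of plans such that
$$\sigma_-\le1/\theta,\qquad\sigma_+\le\theta.$$
Among the maximizers, choose one minimizing $\|\sigma_-\|_2^2+\|\sigma_+\|_2^2$.

The replacement given by Assumption 3.1 keeps $\sigma_\pm$ and does not decrease $\langle g,\sigma\rangle$. It therefore preserves both optimality properties, and we may assume that
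$$2\operatorname{Ent}(\sigma_0)\le\operatorname{Ent}(\sigma_-)+\operatorname{Ent}(\sigma_+).\tag{4.2}$$
Let $M$ be the mass of $\sigma$. For $y\in L$, set $r_\pm(y)=\min\{\sigma_\pm(x):x\in N_\pm(y)\}$.

*Step 2: optimality conditions.* We claim that
$$\sigma(x,y,z)>0\ \Longrightarrow\ y\in L,\quad\sigma_-(x)\le r_-(y),\quad\sigma_+(z)\le r_+(y),\tag{4.3}$$
and that
$$\max\big(\theta r_-(y),\,r_+(y)/\theta\big)=1\quad\text{for all }y\in L.\tag{4.4}$$

Let $\sigma(x,y,z)>0$. If $g(x,y,z)\le0$, deleting this triple does not decrease the gain and strictly decreases the second criterion, which is impossible. Thus $g(x,y,z)>0$, and $y\in L$.

Suppose that some $x'\in N_-(y)$ has $\sigma_-(x')<\sigma_-(x)$. Move a small mass from $(x,y,z)$ to $(x',y,z)$. The constraints still hold, the gain does not decrease, and $\|\sigma_-\|_2^2$ strictly decreases. This is again impossible. The same argument applies to $z$, which proves (4.3).

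If (4.4) fails at $y$, there are $x\in N_-(y)$ and $z\in N_+(y)$ whose constraints are both slack. Since $g(x,y,z)=\hat a(y)+\hat b(y)-\kappa>0$, adding mass at $(x,y,z)$ increases the gain. This contradiction proves (4.4).

*Step 3: an inequality for fixed $\theta$.* By (4.1),
$$\sum_{y\in L}j_\pm(y)r_\pm(y)\le\sum_{y\in L}\sum_{x\in S}k_\pm(y,x)\sigma_\pm(x)\le M.$$
By (4.2), (4.3) and the bound $\ln v\le v-1$,
$$
\begin{aligned}
0&\le\sum_{\sigma(x,y,z)>0}\sigma(x,y,z)\ln\frac{\sqrt{\sigma_-(x)\sigma_+(z)}}{\sigma_0(y)}\\
&\le\sum_{\sigma_0(y)>0}\sigma_0(y)\ln\frac{\sqrt{r_-(y)r_+(y)}}{\sigma_0(y)}
\ \le\ \sum_{y\in L}\sqrt{r_-(y)r_+(y)}-M.
\end{aligned}
$$
Eliminating $M$ gives
$$\sum_{y\in L}\Big(j_-r_-+j_+r_+-2\sqrt{r_-r_+}\Big)(y)\le0.\tag{4.5}$$
For $A,B>0$, define
$$\Phi(A,B)=\min\big\{A\xi^2+B\zeta^2-2\xi\zeta\ :\ \xi,\zeta\ge0,\ \max(\xi,\zeta)=1\big\}.$$
By (4.4), the pair given by $\xi^2=\theta r_-(y)$ and $\zeta^2=r_+(y)/\theta$ is feasible in this minimum. Hence (4.5) implies
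$$\sum_{y\in L}\Phi\big(j_-(y)/\theta,\ \theta j_+(y)\big)\le0.\tag{4.6}$$

*Step 4: integration.* Inequality (4.6) no longer involves $\sigma$ and holds for every $\theta>0$. The computation in Appendix A shows that
$$\int_0^\infty\Phi(A/\theta,\theta B)\,\frac{d\theta}{\theta}\ge2\ln(AB),\tag{4.7}$$
the integral being absolutely convergent. Integrating (4.6) against $d\theta/\theta$ proves the theorem. ∎

## 5 Displacement convexity and hard constraints

We say that a triplet $(\mu_-,\mu,\mu_+)\in\Delta(S)^3$ is *displacement convex* if
$$2\,\mathcal E_U(\mu)\le\mathcal E_U(\mu_-)+\mathcal E_U(\mu_+)\quad\text{for all }U\in\mathcal{DC},\tag{5.1}$$
$$\|\mu\|_q^2\le\|\mu_-\|_q\,\|\mu_+\|_q\quad\text{for all }q\in[1,\infty].\tag{5.2}$$
A flow is *displacement convex at $t$* if $(m(t-1),m(t),m(t+1))$ is displacement convex.

### 5.1 Three consecutive dates

Let $\omega(y,x)$ be a probability on $S^2$, with marginals $\mu$ in $y$ and $\nu$ in $x$. We define its *kernel* and its *Jacobian* by
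$$k(y,x)=\omega(y,x)/\nu(x),\qquad j(y)=\sum_xk(y,x),$$
with $0/0=0$. Then $\sum_yk(y,x)\le1$, and $j>0$ on the support of $\mu$. In the next lemma, sums run over the supports of $\mu$ and $\omega$.

**Lemma 5.1.** *For $U\in\mathcal{DC}$ and $1<q<\infty$,*
$$\mathcal E_U(\nu)\ge\mathcal E_U(\mu)-\sum_yp_U(\mu(y))\ln j(y),$$
$$\ln\|\nu\|_q^q\ge\ln\|\mu\|_q^q-(q-1)\sum_y\frac{\mu(y)^q}{\|\mu\|_q^q}\ln j(y).$$

*Proof.* Set $D(y,x)=\ln(\nu(x)/\mu(y))$. Jensen's inequality for the probability $\omega(y,\cdot)/\mu(y)$ gives
$$\sum_x\omega(y,x)D(y,x)\ge-\mu(y)\ln j(y).\tag{5.3}$$
By convexity of $\psi$,
$$\mathcal E_U(\nu)=\sum_{y,x}\omega(y,x)\psi(\ln\nu(x))\ge\mathcal E_U(\mu)+\sum_{y,x}\psi'(\ln\mu(y))\,\omega(y,x)D(y,x).$$
Since $\psi'\ge0$, (5.3) gives the first claim. For the second, write
$$\frac{\|\nu\|_q^q}{\|\mu\|_q^q}=\sum_{y,x}\frac{\omega(y,x)\mu(y)^{q-1}}{\|\mu\|_q^q}\,e^{(q-1)D(y,x)}.$$
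The weights sum to one. Apply Jensen's inequality and then (5.3). ∎

**Lemma 5.2.** *Let Assumption 3.1 hold, and let $G\colon\mathbb R(S)\to\mathbb R$ be symmetric, strictly convex and differentiable. Suppose that a plan $\sigma$ of mass one minimizes $C(\sigma')+G(\sigma'_0)$ subject to $\sigma'_\pm=\sigma_\pm$. Then $(\sigma_-,\sigma_0,\sigma_+)$ is displacement convex.*

*Proof.* Write $\mu=\sigma_0$ and $\gamma=\nabla G(\mu)$.

*Step 1: ordering.* Let $\mu(y)>\mu(y')$, and let $\mu'$ be obtained by exchanging these two entries. Symmetry and strict convexity give
$$0=G(\mu')-G(\mu)>\langle\gamma,\mu'-\mu\rangle=-(\gamma(y)-\gamma(y'))(\mu(y)-\mu(y')).$$
Thus
$$\mu(y)>\mu(y')\ \Longrightarrow\ \gamma(y)>\gamma(y').\tag{5.4}$$

*Step 2: duality.* The plan $\sigma$ also minimizes $C(\sigma')+\langle\gamma,\sigma'_0\rangle$ under the same constraints. Linear programming duality provides $a,b\in\mathbb R(S)$ such that
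$$a(x)+b(z)\le\beta(x,y)+\beta(y,z)+\gamma(y)$$
for all triples, with equality on the support of $\sigma$. Hence $\hat a+\hat b\le\gamma$, with equality on the support of $\mu$. Moreover, if $\sigma(x,y,z)>0$, then $x$ and $z$ attain the maxima defining $\hat a(y)$ and $\hat b(y)$.

*Step 3: superlevel sets.* Let $k_-,j_-$ be the kernel and Jacobian of the $(y,x)$-marginal of $\sigma$, and $k_+,j_+$ those of its $(y,z)$-marginal. Fix $\lambda\ge0$. By (5.4), there is $\kappa$ such that $\{\mu>\lambda\}=\{\gamma>\kappa\}$. By Step 2, this set equals $\{\hat a+\hat b>\kappa\}$, and the restrictions of $k_\pm$ to it satisfy (4.1). Theorem 4.1 yields
$$\sum_{\mu(y)>\lambda}\ln\big(j_-(y)j_+(y)\big)\le0.$$

*Step 4: conclusion.* Let $p\colon(0,\infty)\to\mathbb R_+$ be nondecreasing. On the support of $\mu$, the function $p(\mu)$ is a nonnegative combination of the functions $\mathbf 1_{\{\mu>\lambda\}}$, $\lambda\ge0$. Therefore
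$$\sum_{\mu(y)>0}p(\mu(y))\ln\big(j_-(y)j_+(y)\big)\le0.$$
Add the estimates of Lemma 5.1 for $\nu=\sigma_-$ and $\nu=\sigma_+$. The choice $p=p_U$ gives (5.1), and $p(r)=r^q$ gives (5.2) for $1<q<\infty$. The cases $q=1$ and $q=\infty$ follow by taking limits. ∎

### 5.2 Main result

**Theorem 5.3.** *Let Assumption 3.1 hold and let (P) be feasible. Let $I$ be the set of dates $t\in\{1,\dots,T-1\}$ at which $F(t,\cdot)$ is symmetric.*

1. *Problem (P) has a solution which is displacement convex at every $t\in I$.*
2. *If $t\in I$ and $F(t,\cdot)$ is strictly convex on its domain, then every solution to (P), and hence every equilibrium, is displacement convex at $t$.*
3. *Suppose that $F(T,\cdot)$ is symmetric and that some permutation $\iota$ of $S$ satisfies $\iota(x)\in\arg\min\beta(x,\cdot)$ for all $x$. Then the solution in point 1 can be chosen so that, in addition, $\mathcal E_U(m(T))\le\mathcal E_U(m(T-1))$ for all $U\in\mathcal{DC}$.*

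*Conversely, if a cost $\beta$ satisfies point 1 for all feasible data, then it satisfies Assumption 3.1.*

*Proof.* *Step 1: regularization.* For $\varepsilon>0$, consider the Moreau envelope
$$F^\varepsilon(s,\mu)=\min_{\nu\in\mathbb R(S)}\Big(F(s,\nu)+\frac{\|\mu-\nu\|_2^2}{2\varepsilon}\Big).$$
It is finite, convex and differentiable, and it increases to $F$ as $\varepsilon\downarrow0$. It is symmetric whenever $F(s,\cdot)$ is. Let $(m^\varepsilon,w^\varepsilon)$ solve (P) for the potential $G^\varepsilon=F^\varepsilon+\varepsilon\|\cdot\|_2^2$. For $t\in I$, define the plan
$$\sigma(x,y,z)=w^\varepsilon(t-1,x,y)\,w^\varepsilon(t,y,z)/m^\varepsilon(t,y).\tag{5.5}$$
Any plan with the same end marginals yields a competing flow, by substituting its marginals for $w^\varepsilon(t-1)$, $m^\varepsilon(t)$ and $w^\varepsilon(t)$. So Lemma 5.2 applies, and $(m^\varepsilon,w^\varepsilon)$ is displacement convex at $t$.

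*Step 2: point 1.* Let $(m,w)$ be a cluster point as $\varepsilon\to0$. Inequalities (5.1) and (5.2) pass to the limit. Let $\mathcal J^\delta$ be the criterion associated with $F^\delta$. For $\varepsilon\le\delta$,
$$\mathcal J^\delta(m^\varepsilon,w^\varepsilon)\le\mathcal J^\varepsilon(m^\varepsilon,w^\varepsilon)\le\operatorname{val}(\mathrm P)+(T+1)\varepsilon.$$
Letting $\varepsilon\to0$ and then $\delta\to0$ shows that $(m,w)$ solves (P).

*Step 3: point 2.* Let $(m,w)$ be any solution. Add $\chi_{\{m(t-1)\}}$ to $F(t-1,\cdot)$ and $\chi_{\{m(t+1)\}}$ to $F(t+1,\cdot)$. The value of the problem is unchanged. Point 1, applied to the new problem, gives a solution $(m',w')$ to (P) which is displacement convex at $t$ and has $m'(t\pm1)=m(t\pm1)$. Strict convexity forces $m'(t)=m(t)$. Equilibria are covered by Lemma 2.2.

*Step 4: point 3.* It suffices to treat $(m^\varepsilon,w^\varepsilon)$. Write $\mu=m^\varepsilon(T)$ and $\gamma=\nabla G^\varepsilon(T,\mu)$. If $w^\varepsilon(T-1,x,y)>0$, first-order optimality gives
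$$\beta(x,y)+\gamma(y)\le\beta(x,\iota(x))+\gamma(\iota(x)).$$
Hence $\gamma(\iota(x))\ge\gamma(y)$, and $\mu(\iota(x))\ge\mu(y)$ by (5.4).

Let $j$ be the Jacobian of $\omega(y,x)=w^\varepsilon(T-1,x,y)$, and let $L=\{\mu>\lambda\}$ with $\lambda\ge0$. All agents arriving in $L$ come from $\iota^{-1}(L)$. So $\sum_Lj\le|L|$, and therefore $\sum_L\ln j\le0$. We conclude with Lemma 5.1, as in Step 4 of the proof of Lemma 5.2.

*Step 5: converse.* Given a plan $\sigma$ of mass one, take $T=2$, $m_0=\sigma_-$, $F(0,\cdot)=F(1,\cdot)=0$ and $F(2,\cdot)=\chi_{\{\sigma_+\}}$. Formula (5.5), applied to the solution of point 1, gives the plan required in Assumption 3.1. ∎

The permutation $\iota$ exists in both cases of Proposition 3.2: take the right translation by a minimizer of $c$ in (a), and the identity in (b). If $F(t,\cdot)$ is symmetric for all $t\ge1$, then along the solution of point 3 each sequence $\mathcal E_U(m(t))$ is convex and nonincreasing. In particular $\|m(t)\|_q\le\|m_0\|_q$ for all $q$, whatever the mesh, the dimension and the horizon.

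### 5.3 Pricing of a density cap

**Corollary 5.4.** *Let Assumption 3.1 hold and let $F=F_0+\chi_K$ be as in Lemma 2.2. Let $t_1<t_2$ in $\bar{\mathcal T}$. Suppose that, for $t_1\le t\le t_2$,*
$$K(t)=\{\mu:\mu(x)\le\eta(t)\ \ \forall x\in S\},\qquad \eta(t)\ge\eta(t_1)^{\frac{t_2-t}{t_2-t_1}}\,\eta(t_2)^{\frac{t-t_1}{t_2-t_1}}>0,$$
*and that $F_0(t,\cdot)$ is symmetric for $t_1<t<t_2$. Let (P′) be the problem obtained by deleting the caps at the dates $t_1<t<t_2$. If (P′) is feasible, then (P) has the same value, and (MFG) has a solution with*
$$\gamma(t)=\nabla F_0(t,m(t)),\qquad t_1<t<t_2.$$

*Proof.* Apply point 1 of Theorem 5.3 to (P′). Along the resulting solution, $\ln\|m(t)\|_\infty$ is convex on $\{t_1,\dots,t_2\}$. It is at most $\ln\eta$ at both ends, so the deleted caps are satisfied and the flow solves (P).

Lemma 2.2 extends this flow to an equilibrium of the game without the deleted caps. At the intermediate dates, $\gamma(t)=\nabla F_0(t,m(t))$. This vector belongs to $\partial F(t,m(t))$ because $m(t)\in K(t)$. Hence the same quadruplet solves (MFG). ∎

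The corollary applies to constant caps and, more generally, to caps which are log-concave in time. No symmetry is required outside the window.

## 6 Examples

### 6.1 Example 1: the segment

In dimension one with a convex cost, which includes the cost of [2, Section 7], the class of functionals can be enlarged.

**Proposition 6.1.** *Let $S=\{0,\dots,n-1\}$ and $\beta(x,y)=c(y-x)$, with $c\colon\mathbb R\to\mathbb R\cup\{+\infty\}$ convex. If (P) is feasible, points 1 and 2 of Theorem 5.3 hold, with (5.1) valid for every continuous convex $U$ such that $U(0)=0$.*

*Proof.* *Step 1: a stronger level set inequality.* In the setting of (4.1), we show that
$$\sum_{y\in L}\big(j_-(y)+j_+(y)-2\big)\le0.\tag{6.1}$$
Let $y<y'$ in $L$, $x\in N_-(y)$ and $x'\in N_-(y')$, with $x>x'$. By convexity,
$$c(y-x')+c(y'-x)\le c(y-x)+c(y'-x'),$$
so $x'\in N_-(y)$ and $x\in N_-(y')$. Thus $\min N_-$ and $\max N_-$ are nondecreasing on $L$. The same holds for $N_+$.

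Let $\{y_1,\dots,y_2\}$ be a maximal interval of $L$, and set $x=\max N_-(y_2)$ and $z=\max N_+(y_2)$. Suppose that $x+z\ge2y_2+1$. Then $y_2+1\in S$. The convex function $y\mapsto c(y-x)+c(z-y)$ takes the same value at $y_2$ and at $x+z-y_2$, so its value at $y_2+1$ is no larger. This gives $y_2+1\in L$, a contradiction.

Hence $x+z\le2y_2$. Similarly, $\min N_-(y_1)+\min N_+(y_1)\ge2y_1$. By (4.1),
$$\sum_{y=y_1}^{y_2}j_\pm(y)\le\max N_\pm(y_2)-\min N_\pm(y_1)+1.$$
Summing over both signs and all maximal intervals gives (6.1).

*Step 2: conclusion.* Inequality (6.1) implies the conclusion of Theorem 4.1, which was the only use of Assumption 3.1 in points 1 and 2.

Now let $U$ be convex with $U(0)=0$. The function $p(r)=rU'(r)-U(r)$ is nonnegative and nondecreasing. With the notation of Lemma 5.1, the tangent inequality at $\mu(y)$ gives
$$\mathcal E_U(\nu)=\sum_{y,x}k(y,x)U(\nu(x))\ge\mathcal E_U(\mu)-\sum_yp(\mu(y))\big(j(y)-1\big).$$
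Use this estimate and (6.1) in Steps 3 and 4 of the proof of Lemma 5.2. The proof of Theorem 5.3 is unchanged. ∎

Taking $U(r)=(\delta-r)_+-\delta$ shows that a lower bound $m\ge\delta$ also propagates from two dates to the dates between them.

### 6.2 Example 2: optimality of the class of functionals

Let $S=(\mathbb Z/(N+2)\mathbb Z)^d$, $c=\chi_{\{0,1\}^d}$, $T=2$ and $F=\|\cdot\|_2^2/2$. Let $m_0$ be uniform on $\{0,\dots,N-1\}^d$.

Moving from $x$ to $x+1$ with probability $(x+1)/(n+1)$ sends the uniform law on $\{0,\dots,n-1\}$ to the uniform law on $\{0,\dots,n\}$. Doing so in each coordinate makes $m(t)$ uniform on the $(N+t)^d$ reachable states. This minimizes every term of $\mathcal J$, so it is the unique equilibrium distribution.

Let $U$ be continuous and convex with $U(0)=0$, and write $U(r)=r\psi(\ln r)$. Then $\psi$ is continuous and nondecreasing. Suppose that (5.1) holds in these games in every unit of mass, that is, for all functions $U(\lambda\,\cdot)$ with $\lambda>0$. The choice $\lambda=e^s(N+1)^d$ gives
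$$2\psi(s)\le\psi\Big(s+d\ln\frac{N+1}{N}\Big)+\psi\Big(s-d\ln\frac{N+2}{N+1}\Big).$$
Take $d=\lceil hN\rceil$ with $h>0$ and let $N\to\infty$. We get $2\psi(s)\le\psi(s+h)+\psi(s-h)$, so $U\in\mathcal{DC}$.

### 6.3 Example 3: junctions, prices and noise

The conclusion of Theorem 5.3 fails in each of the following instances of the general model of [2].

- *A junction.* On a star with three leaves and nearest-neighbor moves, send the uniform law on two leaves to the third leaf in two steps. The successive values of $\|m(t)\|_\infty$ are $1/2,\,1,\,1$.
- *A price.* On $S=\{0,1\}$, take $\beta(x,y)=|y-x|$ and $m_0$ uniform. Constrain the demand $\sum_{x,y}(y-x)w(t,x,y)$ to equal $1/2$ and then $-1/2$. The values are $1/2,\,1,\,1/2$.
- *Noise.* On $\mathbb Z/4\mathbb Z$, start from $\delta_0$ and choose $\ell$ so that the only allowed transition law from $x$ is $(\delta_x+\delta_{x+1})/2$. The values are $1,\,1/2,\,1/2,\,3/8$.

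None of these sequences is log-convex.

## A Appendix

We prove (4.7). For $B>0$, set
$$h(B)=\min_{0\le\zeta\le1}(B\zeta^2-2\zeta)=\begin{cases}B-2,&B\le1,\\-1/B,&B\ge1.\end{cases}$$
Then $\Phi(A,B)=\min\big(A+h(B),\,B+h(A)\big)$. The function $B-h(B)$ is nondecreasing, so $\Phi(A,B)=A+h(B)$ when $A\le B$.

Let $R=\sqrt{AB}$. Rescaling $\theta$ turns the integrand of (4.7) into $\Phi(R/\theta,R\theta)$, which is invariant under $\theta\mapsto1/\theta$. It is continuous and of order $1/\theta$ at infinity. The integral therefore converges absolutely, and equals
$$2\int_1^\infty\Big(\frac R\theta+h(R\theta)\Big)\frac{d\theta}\theta=2R+2\int_R^\infty h(v)\,\frac{dv}v=\begin{cases}4\ln R,&R\le1,\\2(R-1/R),&R\ge1.\end{cases}$$
For $R\ge1$ we have $2(R-1/R)=4\sinh(\ln R)\ge4\ln R$. In both cases the integral is at least $4\ln R=2\ln(AB)$.
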